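\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rz}{\mathcal{R}}
\newcommand{\lL}{\mathsf{L}}
\newcommand{\lR}{\mathsf{R}}
\newcommand{\lO}{\mathsf{O}}
\newcommand{\mk}{\mathord{\bullet}}
\newcommand{\lend}{\mathord{\triangleright}}
\newcommand{\rend}{\mathord{\triangleleft}}
\newcommand{\st}{\mathord{\star}}
\newcommand{\pend}{\mathsf{pend}}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\msg}{\mathit{msg}}
\newcommand{\any}{\mathord{\_}}
\newcommand{\FPos}{\operatorname{FPos}}
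\newcommand{\val}{\operatorname{val}}
\newcommand{\cell}[1]{\langle #1\rangle}

\title{One Linear Variable-Lifting Rule:\\
Undecidability of Intruder Deduction\\ and Static Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intruder deduction asks whether a term can be computed from given messages modulo an equational theory. Damanik and Tiu proved it decidable for finite convergent suffix-erasing semi-Thue systems. These are the unary case of variable-lifting systems, whose rules have the form $C[D[x]]\to C[x]$. They conjectured that decidability extends to convergent variable-lifting and subterm-lifting systems over arbitrary signatures.
We show that it fails already for one rule. We construct a convergent variable-lifting rule over one binary symbol and one constant, with no repeated variable on either side, for which deduction from a fixed one-message frame is $\Sigma^0_1$-complete. Static equivalence modulo the same rule is $\Pi^0_1$-complete.
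It follows that, among finite signatures with at least two symbols, their theorem holds exactly for those in which every arity is at most one.
\end{abstract}

\section{Introduction}

Symbolic protocol analysis measures the knowledge of an attacker by two relations. Deduction describes the messages that the attacker can build, and static equivalence describes the sequences of messages that the attacker cannot tell apart. Both are decidable for subterm-convergent theories \cite{AC06}, and much subsequent work asks how far the subterm condition can be relaxed.

Damanik and Tiu \cite{DT26} approach this question through unary signatures, where deduction becomes right divisibility in a monoid. They decide this problem for finite convergent systems of suffix-erasing rules. Over a general signature, the corresponding rules are the \emph{variable-lifting} rules $C[D[x]]\to C[x]$. Such a rule cuts out one context at one place, and it does not inspect the term below the cut. They ask whether deduction is decidable for convergent variable-lifting systems, and for the larger class of convergent subterm-lifting systems \cite[Section~6.2]{DT26}. They conjecture that it is.

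Their undecidability result suggests where a boundary might lie. It encodes a correspondence problem with one rule for each pair of words, lifts two variables at once, and compares two terms by means of a repeated variable. We show that undecidability survives when all three devices are given up together.

{\bf Contributions.}
We construct one linear variable-lifting rule, over a binary symbol $f$ and a constant $a$, with the following properties.
\begin{enumerate}
\item The rule is convergent (Theorem~\ref{thm:convergent}).
\item Deduction modulo the rule is $\Sigma^0_1$-complete, even for a fixed frame with one message and one restricted name (Theorem~\ref{thm:deduction}).
\item Static equivalence modulo the rule is $\Pi^0_1$-complete (Theorem~\ref{thm:static}).
\end{enumerate}
Both function symbols are public. This answers the two open questions of \cite{DT26} negatively. It also determines the finite signatures with at least two symbols to which their decidability theorem extends (Corollary~\ref{cor:signatures}).

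There are three obstacles. First, one linear pattern cannot express a choice between instructions. We let the position at which the rule is applied select the instruction, and we store the whole instruction table as a set $T$ of permitted distances. Second, the rule cannot see below the erased context. We apply the same rule in a second way, in which it reads the lower part of the term and records the result in a side branch. Third, the rule must be confluent on all terms, including malformed ones. This comes down to the condition $T\cap(-T)=\varnothing$.

{\bf Related Works.}
Table~\ref{tab:comparison} lists the closest results. Bunch et al.\ \cite{BSE24} prove deduction undecidable for convergent homeomorphic-embedded systems. Damanik and Tiu adapt that reduction to simultaneous variable lifting \cite[Section~6.4]{DT26}. Both constructions use several rules, one of which is non-linear. For convergent suffix-erasing systems, Ak\c{c}am et al.\ \cite{AHNP21} show that a different question, the common term problem, is undecidable.

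Dauchet \cite{Dau92} simulates a Turing machine by one left-linear rule, and thereby proves one-rule termination undecidable. His rule duplicates variables, and rewriting with it runs the machine. Our rule shrinks every term to which it applies, so the computation has to be supplied by the attacker and then checked.

Read backwards, an erasing rule is an insertion rule. Insertion grammars characterize the recursively enumerable languages up to suitable codings \cite{MPS98}, already with weight three \cite{KS08}. Lemma~\ref{lem:insertion} is a variant of these results, which we prove in the form that we need. Its proof reads a simulated symbol from neighbouring letters, an idea that also appears in Vorel's work on clearing restarting automata \cite{Vor15}. We also use the classical device of integers with distinct short sums, as in Sidon sets. To the best of our knowledge, the reduction to a single confluent linear rule is new.

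{\bf Organization of the paper.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:insertion} gives an undecidable problem about inserting letters into words. Section~\ref{sec:rule} defines the rule and proves it convergent. Sections~\ref{sec:deduction} and~\ref{sec:static} treat deduction and static equivalence, and Section~\ref{sec:conclusion} lists remaining questions. Proofs of the auxiliary statements are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{lcccc}
\toprule
\textbf{Finite convergent systems} & \textbf{Rules} & \textbf{Linear} & \textbf{Largest arity} & \textbf{Deduction}\\
\midrule
Subterm \cite{AC06} & any number & not required & any & Dec\\
Variable-lifting \cite{DT26} & any number & yes & 1 & Dec\\
Homeomorphic-embedded \cite{BSE24} & several & no & 4 & Undec\\
Simultaneous variable-lifting \cite{DT26} & several & no & 3 & Undec\\
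Variable-lifting (Theorem~\ref{thm:deduction}) & one & yes & 2 & Undec\\
\bottomrule
\end{tabular}
\caption{Deduction modulo erasing rules. The last three rows describe the systems used in the reductions.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

We follow \cite{BN98} for rewriting and \cite{AC06,DT26} for frames.

\subsection{Term Rewriting}

Terms are built from function symbols, variables and names. Names are free constants that do not occur in rules. Except in Corollary~\ref{cor:signatures}, the signature is $\{f,a\}$, so positions are words over $\{1,2\}$. We write $t|_p$ for the subterm of $t$ at $p$, and $\FPos(t)$ for the set of positions that carry a function symbol. Two terms \emph{clash} if, at some common position, they carry different function symbols. Terms that clash have no common instance.

A term is \emph{linear} if no variable occurs twice in it, and a rule is linear if both sides are. Every occurrence of $\any$ stands for a fresh variable, also when it occurs inside an abbreviation. A context has one hole $\circ$ and may contain variables. Juxtaposition of contexts means composition.

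A system $R$ is \emph{convergent} if it is terminating and confluent. In that case $t\equiv_R t'$ holds exactly when the normal forms $t^\downarrow$ and $t'^\downarrow$ are equal. A terminating system is confluent if its critical pairs are joinable \cite[Chapter~6]{BN98}.

\begin{definition}[Lifting rules \cite{DT26}]
A \emph{subterm-lifting rule} has the form $C[D[t]]\to C[t]$, where $C$ and $D$ are contexts and $D\neq\circ$. It is \emph{variable-lifting} if $t$ is a variable.
\end{definition}

\subsection{Frames, Deduction and Static Equivalence}

A \emph{frame} $\varphi=\nu\widetilde n.\sigma$ consists of a finite set $\widetilde n$ of restricted names and a finite ground substitution $\sigma$. A \emph{recipe} $\zeta$ is a term with variables in $\operatorname{dom}(\sigma)$ and no restricted names. We write $\zeta\varphi$ for $\zeta\sigma$. A ground term $t$ is \emph{deducible}, written $\varphi\vdash_R t$, if $\zeta\varphi\equiv_R t$ for some recipe $\zeta$.

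Two frames $\varphi,\varphi'$ with the same domain and restricted names are \emph{statically equivalent} if, for all recipes $\zeta_1,\zeta_2$,
\[
\zeta_1\varphi\equiv_R\zeta_2\varphi
\quad\Longleftrightarrow\quad
\zeta_1\varphi'\equiv_R\zeta_2\varphi'.
\]
For finite convergent $R$, enumerating recipes shows that deduction is in $\Sigma^0_1$ and static equivalence is in $\Pi^0_1$. Completeness refers to many-one reductions.

\section{Insertion with Delayed Confirmation}
\label{sec:insertion}

An \emph{insertion system} consists of a finite alphabet $\Gamma$ and a set of rules $I\subseteq\Gamma^3\times\Gamma\times\Gamma^3$. A rule $(u,c,v)$ allows a factor $uv$ to be replaced by $ucv$. The system in the next lemma simulates a Turing machine. If the machine accepts, copies of the letter $\st$ spread from the left end of the word to the right end.

\begin{lemma}\label{lem:insertion}
There are an insertion system $(\Gamma,I)$ with $\Gamma=\Gamma_0\uplus\{\lend,\rend,\st\}$, a $\Sigma^0_1$-complete set $H$ of words, and a computable map $w\mapsto z_w\in\lend\,\Gamma_0^*\,\rend\rend\rend$ with the following properties.
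\begin{enumerate}
\item[(i)] In every rule $(u,c,v)$, we have $c\notin\{\lend,\rend\}$, and $u$ does not end in $\rend$. If $c=\st$, then the first letter of $u$ is $\lend$ or its second letter is $\st$.
\item[(ii)] If $z_w$ derives a word containing $\st$, then $w\in H$.
\item[(iii)] If $w\in H$, then $z_w$ derives a word with a suffix in $\Gamma_0\,\st\,\rend\rend\rend$.
\end{enumerate}
\end{lemma}

Our rule will not be able to check both contexts of an insertion in one step. We therefore separate the two checks. Let $J=\{-3,-2,-1,1,2,3\}$.

\begin{definition}[Delayed system]\label{def:delayed}
A \emph{delayed system} consists of a finite alphabet $\Delta$ and relations $E_j\subseteq\Delta\times\Delta$, for $j\in J$, such that:
\begin{enumerate}
\item[(A)] if $(c,b)\in E_j$, then $(b,c)\notin E_{j'}$ for all $j'\in J$, and in particular $b\ne c$;
\item[(B)] $E_{-1}$, $E_{-2}$ and $E_{-3}$ are pairwise disjoint.
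\end{enumerate}
It acts on words over $\Delta$ in which each occurrence of a letter is either \emph{pending} or \emph{confirmed}. There are two kinds of \emph{move}.
\begin{itemize}
\item \emph{Insertion.} Let $b_{-3}b_{-2}b_{-1}$ be consecutive confirmed letters, followed by at least one more letter. If $(c,b_j)\in E_j$ for $j=-3,-2,-1$, a pending $c$ may be inserted directly after $b_{-1}$.
\item \emph{Confirmation.} Let a pending $c$ be directly followed by $b_1b_2b_3$. If $(c,b_j)\in E_j$ for $j=1,2,3$, then $c$ may become confirmed.
\end{itemize}
\end{definition}

A letter can thus be inserted in the wrong right context, and it can even help to confirm other letters. However, it stays pending forever, and the letters $\st$ cannot spread past it. This gives the following result.

\begin{proposition}\label{prop:delayed}
There are a delayed system, a letter $\omega\in\Delta$, a word $\eta\in\Delta^2$, and a computable map $w\mapsto u_w$ as follows. Each $u_w$ consists of at least four letters, all confirmed, and ends in $\eta$. Moreover:
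\begin{enumerate}
\item[(i)] if a word containing $\omega$ is reachable from $u_w$, then $w\in H$;
\item[(ii)] if $w\in H$, then some word reachable from $u_w$ ends in a pending $\omega$ followed by the two original letters $\eta$.
\end{enumerate}
\end{proposition}

We fix this delayed system for the rest of the paper.

\section{A Convergent Linear Variable-Lifting Rule}
\label{sec:rule}

\subsection{Permitted distances}

Assign distinct powers $\alpha(c)\in\{1,4,16,\dots\}$ to the letters $c\in\Delta$. Put
\[
A=\max_{c\in\Delta}\alpha(c),\qquad h=3A,\qquad n=6A+1,\qquad M=3n+A,
\]
and
\[
T=\{\,jn+\alpha(b)-\alpha(c) : j\in J,\ (c,b)\in E_j\,\}.
\]

\begin{lemma}[Distances]\label{lem:distances}
The set $T$ has the following properties.
\begin{enumerate}
\item[(i)] If $i\in T$, then $h<|i|<M$ and $-i\notin T$.
\item[(ii)] For $j\in J$ and $b,c\in\Delta$, we have $jn+\alpha(b)-\alpha(c)\in T$ if and only if $(c,b)\in E_j$.
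\item[(iii)] Let $b_{-3},b_{-2},b_{-1}\in\Delta$, and let $\gamma$ be an integer with $-A<\gamma<2A$. If $jn+\alpha(b_j)-\gamma\in T$ for $j=-3,-2,-1$, then $\gamma=\alpha(c)$ for some $c\in\Delta$.
\end{enumerate}
\end{lemma}

Part (i) will give confluence. Part (iii) will prevent the attacker from using the rule at a position that encodes no letter.

\subsection{The rule}

Write $g(\lambda,t)$ for $f(f(a,\lambda),t)$. A \emph{cell} is a context
\[
\cell{\lambda,\mu,\chi}=f\bigl(f(\mu,\,g(\lambda,\circ)),\,\chi\bigr),
\]
with \emph{label} $\lambda$, \emph{flag} $\mu$ and \emph{spare argument} $\chi$. Its hole is at position $122$. We call the positions $\varepsilon$, $1$ and $12$ its \emph{top}, \emph{middle} and \emph{bottom} nodes. We use four ground labels, which clash pairwise:
\[
\mk=a,\qquad \lO=f(a,a),\qquad \lL=f(\lO,a),\qquad \lR=f(a,\lO).
\]
A cell with label $\mk$ is a \emph{marker}. The other three labels are instances of $f(\any,\any)$. Define a word of $n$ labels by
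\[
\delta=\delta_{-h}\cdots\delta_h=\lO^{A}\,\lL^{2A}\,\mk\,\lR^{2A}\,\lO^{A}.
\]
Define label patterns by $\lambda_{-M}=\lL$, $\lambda_M=\lR$ and, for $0<|i|<M$,
\[
\lambda_i=\begin{cases}\any&\text{if }i\in T,\\ f(\any,\any)&\text{otherwise.}\end{cases}
\]
Thus $\mk$ is an instance of $\lambda_i$ if $i\in T$, and clashes with $\lambda_i$ otherwise.

Let $s=(122)^{M-h}$ and write $s=1s'$. Let $P$ be the context that has its hole at $s'$, the symbol $f$ at each proper prefix of $s'$, and $\any$ at each remaining argument. The two flag patterns
\[
\pend=P[a],\qquad \conf=P[f(\any,\any)]
\]
clash at position $s'$.

\begin{definition}[The rule]\label{def:rule}
Let
\begin{align*}
S&=g\bigl(\mk,\ \cell{\lambda_1,\any,\any}\cdots\cell{\lambda_M,\any,\any}[\any]\bigr),\\
C&=\cell{\lambda_{-M},\conf,S}\,\cell{\lambda_{-M+1},\conf,\any}\cdots\cell{\lambda_{-h-1},\conf,\any},\\
D&=\cell{\delta_{-h},\any,\any}\cdots\cell{\delta_{-1},\any,\any}\,
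\cell{\mk,\pend,\any}\,\cell{\delta_1,\any,\any}\cdots\cell{\delta_h,\any,\any}.
\end{align*}
Name the variables of $C$ and $D$ once and for all, and let $x$ be a further variable. The system $\Rz$ consists of the single rule
\[
\ell=C[D[x]]\ \longrightarrow\ C[x]=r.
\]
\end{definition}

The rule is linear and variable-lifting. We number the cells of $CD$ from $-M$ to $h$. The term $S$ is the \emph{sensor}, and we number its cells from $1$ to $M$. The hole of $C$ is at $s$, and $x$ occurs in $\ell$ at $\xi=(122)^{M+h+1}$. A step at position $\rho$ changes only the subterm at $\rho s$, which we call the \emph{site} of the step.

Write $C=f(C',S)$. Then $C'$ is an instance of $P$. On a sequence of cells, the rule can act in two ways.
\begin{itemize}
\item At a top node, it reads $M-h$ cells and erases the next $n$. The sensor is matched against a spare argument.
\item At a middle node, the sensor is matched against the label of the cell and the next $M$ cells. The pattern $C'[D[x]]$ is matched against the flag, and only the flag changes.
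\end{itemize}
Neither side of the rule matches at a bottom node, because $g(\lambda,t)$ has $a$ at position $11$, where $\ell$ and $r$ have $f$.

\subsection{Convergence}

\begin{lemma}[Overlaps]\label{lem:overlaps}
Let $p\in\FPos(\ell)\setminus\{\varepsilon\}$, and suppose that $\ell|_p$ does not clash with $\ell$. Then $p$ is not a prefix of $\xi$, and $ps\notin\FPos(\ell)$.
\end{lemma}

\begin{theorem}\label{thm:convergent}
The system $\Rz$ is convergent.
\end{theorem}

\begin{proof}
Every step decreases the size of the term, so $\Rz$ terminates. To join the critical pairs, consider a term $\ell\sigma$ with a second redex at some $p\in\FPos(\ell)\setminus\{\varepsilon\}$. By Lemma~\ref{lem:overlaps}, the site $ps$ is at or below a variable $y$ of $\ell|_p$. Since $\ell$ is linear, the step at $p$ gives a term $\ell\sigma'$, where $\sigma'$ differs from $\sigma$ only at $y$. This term rewrites to $r\sigma'$.

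As $p$ is not a prefix of $\xi$, the term $\ell|_p$ is a hole-free subterm of $C$ or of $D$. In the first case, $r\sigma\to r\sigma'$ by the same step at $p$. In the second case, $y$ does not occur in $r$, so $r\sigma=r\sigma'$.
\end{proof}

\section{Deduction is undecidable for one linear convergent variable-lifting rule}
\label{sec:deduction}

We show that backward steps of $\Rz$ simulate the delayed system. The \emph{block} of a letter $c\in\Delta$ is the following word of $n$ labels:
\[
\beta(c)=\lO^{A+\alpha(c)}\,\lL^{2A}\,\mk\,\lR^{2A}\,\lO^{A-\alpha(c)}.
\]
We extend $\beta$ to words by concatenation. Every block begins with $\lO^A$, and
\begin{equation}\label{eq:conjugate}
\lO^{\alpha(c)}\,\delta=\beta(c)\,\lO^{\alpha(c)}.
\end{equation}
Hence inserting the fixed word $\delta$ after the first $\alpha(c)$ labels of a block has the effect of inserting $\beta(c)$ in front of that block.

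\begin{example}
For illustration, take two letters with $\alpha(b)=1$ and $\alpha(c)=4$, so that $\delta=\lO^4\lL^8\mk\lR^8\lO^4$. Inserting $\delta$ after the first label of a block creates $\beta(b)=\lO^5\lL^8\mk\lR^8\lO^3$. Inserting it three places later creates $\beta(c)=\lO^8\lL^8\mk\lR^8$.
\end{example}

\begin{definition}[Lists and capsules]
Fix a name $k$. A \emph{list} for a word $u$ is a ground term $K_0\cdots K_{N-1}[k]$, where the $K_i$ are cells whose labels spell $\beta(u)$, and the marker of each pending letter has an instance of $\pend$ as its flag. A \emph{capsule} for $u$ is a term $f(f(L,t_1),t_2)$ in which $L$ is a list for $u$.
\end{definition}

The definition places no condition on the other flags or on the spare arguments, since these may be chosen by the attacker.

\begin{lemma}[Soundness]\label{lem:sound}
Let $t'\to_{\Rz}t$ be a step between ground terms, and suppose that $t$ contains a capsule for $u$. Then $t'$ contains a capsule for $u$, or for a word obtained from $u$ by one move.
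\end{lemma}

For the converse we choose specific flags. Write $t^a$ for the result of replacing all variables of a term or context $t$ by $a$. For a word $u$ in a run from $u_w$, let $L(u)$ be the list for $u$ whose spare arguments are all $S^a$ and whose flags are:
\begin{itemize}
\item $(C')^a[a]$, in the marker of a pending letter;
\item $(C')^a[D^a[a]]$, in the marker of a letter confirmed during the run;
\item $\conf^a$, in every other cell.
\end{itemize}
The first flag is an instance of $\pend$, and the other two are instances of $\conf$.

\begin{lemma}[Completeness]\label{lem:complete}
If a move in a run from $u_w$ leads from $u$ to $u'$, then $L(u')\to_{\Rz}L(u)$.
\end{lemma}

The target term and the attacker's message are
\[
t_w=f(f(L(u_w),a),a)
\qquad\text{and}\qquad
\msg=g(\mk,K[k]).
\]
Here $K$ is the sequence of $2n+h-\alpha(\omega)$ cells with labels $\lR^{2A}\lO^{A-\alpha(\omega)}\beta(\eta)$, flags $\conf^a$ and spare arguments $S^a$. The term $\msg$ does not depend on $w$. In each of $t_w$ and $\msg$, the name $k$ occurs once and no other name occurs.

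\begin{lemma}\label{lem:target}
The following hold for every $w$.
\begin{enumerate}
\item[(i)] The term $t_w$ is irreducible.
\item[(ii)] If $w\in H$, then $W[\msg]\to_{\Rz}^*t_w$ for some context $W$ without names or variables.
\item[(iii)] Let $t'$ be a ground term in which every occurrence of $k$ lies in a copy of $\msg$. If $t'$ rewrites in zero or more steps to a term containing $t_w$, then $w\in H$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:deduction}
For the linear convergent one-rule variable-lifting system $\Rz$ over $\{f,a\}$, and the fixed frame $\varphi=\nu k.\{y\mapsto\msg\}$, the set $\{t:\varphi\vdash_{\Rz}t\}$ is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
The map $w\mapsto t_w$ is computable, so it suffices to show that $\varphi\vdash_{\Rz}t_w$ if and only if $w\in H$.

If $w\in H$, then $W[y]$ is a recipe for $t_w$ by Lemma~\ref{lem:target}(ii). Conversely, let $\zeta\varphi\equiv_{\Rz}t_w$. Theorem~\ref{thm:convergent} and Lemma~\ref{lem:target}(i) give $\zeta\varphi\to_{\Rz}^*t_w$. Since $k$ is restricted, each of its occurrences in $\zeta\varphi$ lies in a copy of $\msg$. Lemma~\ref{lem:target}(iii) gives $w\in H$.
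\end{proof}

Variable-lifting rules are subterm-lifting, so both open questions of \cite{DT26} have a negative answer. On the positive side, \cite[Theorem~5.5]{DT26} states the following: for a finite convergent semi-Thue system in which each right-hand side is a proper prefix of its left-hand side, it is decidable, given $u$ and $v$, whether $zu\equiv v$ for some word $z$. The two results combine into a dichotomy.

\begin{corollary}\label{cor:signatures}
Let $\mathcal F$ be a finite signature with at least two symbols. If every arity is at most one, then deduction is decidable for every finite convergent variable-lifting system over $\mathcal F$. Otherwise, it is undecidable for some linear convergent one-rule variable-lifting system over $\mathcal F$.
\end{corollary}

\section{Static equivalence is undecidable for the same rule}
\label{sec:static}

Let $k'$ be a second name, and let $t'_w$ be $t_w$ with $k$ replaced by $k'$. The two outer symbols of the capsule prevent an attacker from taking this term apart.

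\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that every occurrence of $k'$ in a ground term $t$ lies in a copy of $t'_w$. Then the same is true of every term to which $t$ rewrites.
\end{lemma}

\begin{theorem}\label{thm:static}
Static equivalence modulo $\Rz$ is $\Pi^0_1$-complete, even for frames with two messages and two restricted names.
\end{theorem}

\begin{proof}
We show that the frames
\[
\psi=\nu k,k'.\{y\mapsto\msg,\ y'\mapsto t_w\},
\qquad
\psi'=\nu k,k'.\{y\mapsto\msg,\ y'\mapsto t'_w\}
\]
are statically equivalent if and only if $w\notin H$.

If $w\in H$, the recipes $W[y]$ and $y'$ have the same normal form $t_w$ under $\psi$. Under $\psi'$ they have the distinct normal forms $t_w$ and $t'_w$.

Now let $w\notin H$, and let $\pi$ be the map on terms that replaces $k'$ by $k$. Since $\ell$ is linear and contains no names, $\pi$ preserves both rewrite steps and irreducibility. Therefore $(\zeta\psi)^\downarrow=\pi((\zeta\psi')^\downarrow)$ for every recipe $\zeta$. It remains to show that a term $t=(\zeta\psi')^\downarrow$ is determined by $\pi(t)$.

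By Lemma~\ref{lem:rigid}, each $k'$ in $t$ lies in a copy of $t'_w$. By Lemma~\ref{lem:target}(iii), applied to $\zeta\psi'$, the term $t$ contains no copy of $t_w$. As $t_w$ has only one occurrence of a name, every copy of $t_w$ in $\pi(t)$ comes from a copy of $t'_w$ in $t$. Hence $t$ is recovered from $\pi(t)$ by replacing every copy of $t_w$ with $t'_w$.
\end{proof}

\section{Conclusion and Further Research}
\label{sec:conclusion}

The decidability of deduction for convergent suffix-erasing systems depends on the signature being unary. With one binary symbol and one constant, it cannot be restored by bounding the number of rules, by requiring linearity, or by doing both.

Several questions remain. Our rule has joinable critical pairs, and we do not know whether a linear variable-lifting rule without critical pairs can have undecidable deduction. The rule is also very large, and we have not tried to minimise its depth. Finally, Corollary~\ref{cor:signatures} leaves out signatures that consist of a single symbol of arity at least two. Linear patterns over such a signature never clash, so our confluence argument does not apply.

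\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:insertion}}

\begin{proof}
\emph{The machine.}
We use a deterministic Turing machine whose head stands between two squares and faces one of them. The states in $Q_R$ face right and those in $Q_L$ face left. A configuration is a word $\#\#\,u\,q\,v\,\$\$\$$, where $q$ is a state and $u,v$ are words over the tape alphabet $\Theta$. The instructions have the forms
\[
qX\to Yq'\quad(q\in Q_R),\qquad Xq\to q'Y\quad(q\in Q_L),
\]
with $X,Y\in\Theta$. When a state faces $\$$, a blank $B\in\Theta$ is inserted between them. The machine starts in $\#\#q_0w\$\$\$$, with $q_0\in Q_R$, and accepts when a state faces $\#$.

An ordinary machine with a one-way infinite tape can be put in this form. The head crosses the scanned square while writing, and crosses it again if it has to continue on the other side. Halting is replaced by a run to the left end. We fix a machine whose accepted set $H$ is $\Sigma^0_1$-complete.

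\emph{Splitting rules.}
Add a filler $\square$ to $\Theta$, with the instructions $q\square\to\square q$ for $q\in Q_R$ and $\square q\to q\square$ for $q\in Q_L$. We simulate each instruction by context-sensitive rules that split one symbol, underlined below, into two. For $qX\to Yq'$, take a marked copy $\overrightarrow{Y}$ of $Y$ and the rules
\[
Zq\underline{X}\Rightarrow Zq\overrightarrow{Y}q',\qquad
\underline{q}\overrightarrow{Y}\Rightarrow\square\square\overrightarrow{Y},\qquad
\square\underline{\overrightarrow{Y}}\Rightarrow\square\square Y,
\]
where $Z\in\Theta\cup\{\#\}$. For $Xq\to q'Y$, take the mirror images, with a different copy $\overleftarrow{Y}$ and with $Z\in\Theta\cup\{\$\}$. Finally, add $Zq\underline{\$}\Rightarrow ZqB\$$ for $q\in Q_R$ and $Z\in\Theta\cup\{\#\}$. Let $\Lambda$ be the resulting alphabet.

In a configuration, only the first rule of the current instruction, or the rule that adds a blank, can apply. Both require a state with two unmarked neighbours. After the first rule, the second and third are therefore forced. Together they replace $qX$ by $\square^3Yq'$, or $Xq$ by $q'Y\square^3$.

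A state that crosses fillers leaves the new fillers behind it, so it reaches the next other symbol after finitely many steps. Up to fillers, the derivation from $\#\#q_0w\$\$\$$ thus follows the run of the machine. Consequently, $w\in H$ exactly when some derived word has its third symbol in $Q_L$. (If this happens while an instruction is in progress, the next configuration is accepting.) Every symbol that is split has at least two symbols on each side.

\emph{Insertion rules.}
We store the symbols in the gaps between letters. Let $\Gamma_0=\{0,1\}\times\Lambda\times\Lambda\times\{0,1\}$. For $b=(i,X,Y,j)$ and $b'=(i',X',Y',j')$, put
\[
\val(b,b')=\begin{cases}Y&\text{if }j=i',\\ X'&\text{otherwise.}\end{cases}
\]
The value of a word over $\Gamma_0$ is the sequence of values of its adjacent pairs. For any $U,V\in\Lambda$, the letter $c=(1-j,U,V,i')$ satisfies $\val(b,c)=U$ and $\val(c,b')=V$. Inserting $c$ between $b$ and $b'$ therefore splits one symbol into $UV$ and changes no other symbol. The set $I$ consists of:
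\begin{enumerate}
\item the rules $(u,c,v)$ with $u,v\in\Gamma_0^3$ such that a splitting rule applies to the middle symbol of the five-symbol value of $uv$, where $c$ performs that split as above;
\item the rules $(\lend bb',\st,v)$ with $b,b'\in\Gamma_0$ and $v\in\Gamma_0^3$ such that the value of $v$ begins with a state in $Q_L$;
\item all rules $(b\,\st\,b',\st,v)$ with $b'\ne\rend$.
\end{enumerate}
Let $z_w=\lend z\rend\rend\rend$, where $z\in\Gamma_0^*$ has value $\#\#q_0w\$\$\$$. Such a word $z$ is obtained by setting all bits to $0$ and writing the symbols in the third components.

Property (i) holds by inspection. Until a $\st$ is inserted, derivations correspond exactly to splitting derivations. The first $\st$ needs a rule of the second kind, which applies exactly when the third symbol is in $Q_L$. This proves (ii). Once that rule has been applied, rules of the third kind can insert a $\st$ after each subsequent letter of $\Gamma_0$ in turn. This proves (iii).
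\end{proof}

\subsection{Proof of Proposition~\ref{prop:delayed}}

\begin{proof}
\emph{The system.}
A \emph{tagged letter} is an element of $\Gamma\times\{1,\dots,43\}$. The alphabet $\Delta$ consists of a new letter $\omega$ and all tuples $c=(c[-3],\dots,c[3])$ of seven tagged letters. The two components of $c[0]$ are the \emph{core} and the \emph{tag} of $c$. Call a tuple $c$ \emph{insertable} if its seven $\Gamma$-components form a rule of $I$, and $c[-3],c[-2],c[-1]$ have distinct tags.

For tuples $b$ and $c$, put $(c,b)\in E_j$ if $c$ is insertable, $c[j]=b[0]$, and the tag of $c$ is none of the seven tags occurring in $b$. In addition, put $(\omega,b)$ in $E_{-1}$, $E_{-2}$ or $E_{-3}$ if the core of the tuple $b$ is $\rend$, is $\st$, or lies in $\Gamma_0$, respectively. There are no other pairs.

If $(c,b)\in E_j$ for tuples $b$ and $c$, then the tag of $b$ occurs in $c$, so $(b,c)$ lies in no $E_{j'}$. Also, $\omega$ is never a second component. This gives (A). Condition (B) follows from the distinct tags in an insertable tuple and from the three disjoint conditions for $\omega$.

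To obtain $u_w$, tag the letters of $z_w$ with $1,2,3,1,2,3,\dots$ from right to left, and replace each tagged letter by the tuple of seven copies of it. The last two letters form a word $\eta$ that does not depend on $w$.

\emph{Proof of (ii).}
Follow the derivation in Lemma~\ref{lem:insertion}(iii), maintaining the invariant that any three consecutive letters have distinct tags. For an insertion with neighbours $b_j$, $j\in J$, let $c$ have the required core and let $c[j]=b_j[0]$. Choose the tag of $c$ outside the at most $42$ tags occurring in the six neighbours. Then $(c,b_j)\in E_j$ for all $j$, so $c$ can be inserted and at once confirmed. The invariant is preserved. At the end, insert $\omega$ after the first letter with core $\rend$.

\emph{Proof of (i).}
Stop the run just after the first insertion of $\omega$, and refer to the other letters by their cores. Each earlier insertion respects the left context of a rule of $I$. By Lemma~\ref{lem:insertion}(i), before the last move $\lend$ occurs only as the first letter, and $\rend$ only as the last three letters. The letter $\omega$ is preceded by $\st\rend$, so only the two original letters $\eta$ follow it.

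Call an occurrence of a letter \emph{old} if it is present just after the first insertion of a $\st$. We claim that, whenever $\st$ or $\omega$ is inserted, all old letters to its left are confirmed. We use induction along the run. The three letters directly to its left are confirmed, by the definition of insertion. If the first of them is $\lend$, there are no others. Otherwise, the second is an earlier $\st$, and the old letters further left were already confirmed when that $\st$ was inserted. This proves the claim. Applied to $\omega$, it shows that all old letters are confirmed by the end of the run.

While a letter $c$ is pending, nothing can be inserted directly after $c$ or after either of the next two letters. So the three letters that follow $c$ when it is confirmed are those that followed it when it was inserted. Hence every insertion of an old letter respected both contexts of the rule of $I$ recorded in that letter. On cores, the run up to and including the first $\st$ is therefore a derivation from $z_w$. Lemma~\ref{lem:insertion}(ii) gives $w\in H$.
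\end{proof}

\subsection{Proof of Lemma~\ref{lem:distances}}

\begin{proof}
By uniqueness of base-four expansions, a sum of at most three values of $\alpha$ determines the multiset of letters involved. Also, if $jn+d=j'n+d'$ with $|d|<2A$ and $|d'|<A$, then $j=j'$ and $d=d'$, because $3A<n$.

(i) For $i\in T$, we have $h<n-A<|i|<3n+A=M$. Suppose that $i$ arises from $(c,b)\in E_j$ and $-i$ arises from $(c',b')\in E_{j'}$. Then $\alpha(b)+\alpha(b')=\alpha(c)+\alpha(c')$. Since $b\ne c$, we get $(c',b')=(b,c)$, contrary to (A).

(ii) If the number lies in $T$, then $\alpha(b)+\alpha(c')=\alpha(c)+\alpha(b')$ for some $(c',b')\in E_j$. Since $b'\ne c'$, we get $(c',b')=(c,b)$. The converse is the definition of $T$.

(iii) For each $j\in\{-3,-2,-1\}$, there is $(c_j,e_j)\in E_j$ with
\[
\gamma=\alpha(b_j)+\alpha(c_j)-\alpha(e_j).
\]
Comparing two of these equations gives an equality between sums of three values of $\alpha$. So the formal sum $b_j+c_j-e_j$, in the free abelian group on $\Delta$, does not depend on $j$.

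If $b_j=b_{j'}$ for some $j\ne j'$, then $c_j-e_j=c_{j'}-e_{j'}\ne0$. The two pairs are then equal, contrary to (B). Thus the three letters $b_j$ are distinct. If $e_j\ne b_j$ for all $j$, the formal sum has a positive coefficient at each of them. But it has at most two positive coefficients. So $e_j=b_j$ for some $j$, and $\gamma=\alpha(c_j)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overlaps}}

\begin{proof}
Place an \emph{inner} copy of $\ell$ at position $p$ of an \emph{outer} copy.

First suppose that $p$ is a prefix of $\xi$. Then $p$ is a node of an outer cell $i$, with $-M\le i\le h$. A bottom node gives a clash at position $11$. We find a clash in the other two cases as well.

\emph{Top node.} Put $d=i+M$, so that $1\le d\le M+h$. Outer cell $i'$ is aligned with inner cell $i'-d$.
\begin{itemize}
\item If $d\le h$, the label $\mk$ of outer cell $0$ meets $\delta_{-d}\in\{\lL,\lO\}$.
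\item If $h<d\le M$, the flag $\pend$ of outer cell $0$ meets $\conf$.
\item If $d>M$, the label $\lL$ of inner cell $-M$ meets $\delta_{d-M}\in\{\lR,\lO\}$.
\end{itemize}

\emph{Middle node.} The inner sensor requires the label $\mk$ at outer cell $i$. This is a clash unless $i=0$, or $i<0$ and $i\in T$. If $i=0$, the flag $\pend$ puts $a$ at position $1s'=s$ of $\ell|_p$, where $\ell$ has $f$. In the other case, cell $-i$ of the inner sensor is aligned with outer cell $0$. By Lemma~\ref{lem:distances}(i), $-i\notin T$, so $\lambda_{-i}$ clashes with $\mk$.

Hence $p$ is not a prefix of $\xi$. It therefore lies in a subterm $f(a,\lambda)$ holding a label, in a flag, or in the sensor. Suppose that $ps\in\FPos(\ell)$. The terms $f(a,\lambda)$ and the flags have no function position of length $|s|$ or more. So $p$ is the root of $S$ or a node of a sensor cell. The root of $S$ and the bottom nodes give a clash at position $11$. At a middle node, $p1$ is a variable position, so $ps\notin\FPos(\ell)$.

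Thus $p$ is the top node of a sensor cell $d\ge1$. Then $ps$ is the top node of sensor cell $d+M-h$, which forces $d\le h$. Sensor cell $M$ has label $\lR$ and is aligned with inner cell $-d$, whose label is $\lL$ or $\lO$. This is again a clash.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sound}}
\label{app:sound}

\begin{proof}
Let the capsule be at position $p$ of $t$, so that its list is at $p11$. Let the step be at $\rho$. Then $t|_\rho$ is an instance of $r$, and $t'$ arises from $t$ by inserting an instance of $D$ at the site $\rho s$.

Suppose that $\rho$ is outside the list. Since $s$ ends in $2$, the site is not $p1$. So if the site is also outside the list, a capsule for $u$ remains, possibly at a new position. If the site is in the list, then $\rho=p1$, because $s$ has no factor $11$. The site then begins with $p112$ and lies in the spare argument of the first cell. Again a capsule for $u$ remains.

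Now let $\rho$ be in the list. It is not a bottom node. The name $k$ and the terms $f(a,\lambda)$ are too small to contain an instance of $r$. If $\rho$ lies in a spare argument or a flag, then the site lies in the same argument, at depth at least $|s|>|s'|$. An instance of $\pend$ then remains an instance of $\pend$, so we still have a list for $u$. Two cases are left.

\emph{Middle node.}
The sensor matches, so the cell is the marker of a letter $c$ and at least $M>3n$ cells follow it. Hence $c$ is followed by three letters $b_1b_2b_3$. The marker of $b_j$ is at distance $jn+\alpha(b_j)-\alpha(c)<M$, so this distance lies in $T$. By Lemma~\ref{lem:distances}(ii), $(c,b_j)\in E_j$ for $j=1,2,3$. Only the flag of the marker of $c$ changes. The result is a list for $u$ if $c$ was already confirmed, and otherwise for the word obtained by confirming $c$.

\emph{Top node.}
Number the cells and the letters from $0$. The cell at $\rho$ has label $\lL$. Let it belong to letter number $i$, which we call $b_{-3}$. Its cell number is
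\begin{equation}\label{eq:start}
in+h+\alpha(b_{-3})-\theta,\qquad\text{for some }1\le\theta\le2A.
\end{equation}
Put $\gamma=\alpha(b_{-3})+A-\theta$, so that $-A<\gamma<2A$. The $M-h$ cells matched by $C$ end with cell number $(i+3)n+\gamma-1$. They include the markers of letters $i$, $i+1$ and $i+2$, since the last of these markers has number at most $(i+2)n+4A=(i+3)n-2A-1$. Call these letters $b_{-3},b_{-2},b_{-1}$.

The marker of $b_j$ has number $(i+3+j)n+h+\alpha(b_j)$. It is therefore matched by cell $jn+\alpha(b_j)-\gamma$ of $C$. This index must lie in $T$. The flag must be an instance of $\conf$, so $b_j$ is confirmed. By Lemma~\ref{lem:distances}(iii) and (ii), there is a letter $c$ with $\gamma=\alpha(c)$ and $(c,b_j)\in E_j$ for $j=-3,-2,-1$.

Since $\gamma\ge1$, letter number $i+3$ exists, and the instance of $D$ is inserted after the first $\alpha(c)$ cells of its block. By \eqref{eq:conjugate}, this inserts $\beta(c)$ after the block of $b_{-1}$. The new marker has an instance of $\pend$ as its flag, and the other markers keep their flags. So we have a list for the word obtained by inserting a pending $c$.
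\end{proof}

\subsection{Proof of Lemma~\ref{lem:complete}}

\begin{proof}
Suppose that the move inserts $c$ after $b_{-3}b_{-2}b_{-1}$, where $b_{-3}$ is letter number $i$. Put $\theta=\alpha(b_{-3})+A-\alpha(c)$, so that $1\le\theta<2A$. The cell of $L(u)$ with number \eqref{eq:start} has label $\lL$ and spare argument $S^a$. The $M-h$ cells starting there end with the first $\alpha(c)$ cells of the block that follows $b_{-1}$. Their only markers are those of the $b_j$. As computed in Appendix~\ref{app:sound}, these meet the cells $jn+\alpha(b_j)-\alpha(c)\in T$ of $C$. All the flags are instances of $\conf$. So these cells form an instance of $C$.

Insert after them $n$ cells with labels $\delta$ and spare arguments $S^a$, giving the marker the flag $(C')^a[a]$ and the other cells the flag $\conf^a$. The new cells form an instance of $D$. All cells with label $\lO$ are identical, so by \eqref{eq:conjugate} the result is $L(u')$.

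Suppose instead that the move confirms $c$, which is followed by $b_1b_2b_3$. The last of the $M$ cells after the marker of $c$ lies $A+\alpha(c)-\alpha(b_3)$ places after the marker of $b_3$. This number is between $1$ and $2A-1$, so that cell has label $\lR$. The only markers among the $M$ cells are those of the $b_j$, at the distances $jn+\alpha(b_j)-\alpha(c)\in T$. Hence the sensor matches. By linearity, the middle node of the marker of $c$ in $L(u')$ is a redex. Contracting it changes the flag from $(C')^a[D^a[a]]$ to $(C')^a[a]$, which gives $L(u)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:target}}

\begin{proof}
(i) The terms $S^a$, $\conf^a$, $f(a,\lambda)$, $a$ and $k$ are smaller than $\ell$, so they contain no redex. The two outer nodes of $t_w$ have second argument $a$, which is not an instance of $S$. Bottom nodes are never redexes. A middle node is not a redex, because its flag $\conf^a$ is smaller than $C'[D[x]]$. A top node is not a redex, because no cell of $L(u_w)$ has an instance of $\pend$ as its flag.

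(ii) Let $u$ be the word given by Proposition~\ref{prop:delayed}(ii). By Lemma~\ref{lem:complete}, $f(f(L(u),a),a)\to_{\Rz}^*t_w$. The subterm at the bottom node of the marker of $\omega$ is $\msg$, and it contains the only occurrence of a name. Let $W$ be the surrounding context.

(iii) The term $t_w$ is a capsule for $u_w$. Applying Lemma~\ref{lem:sound} to the steps in reverse order, we find in $t'$ a list for some word $u$ reachable from $u_w$. This list has at least $4n$ cells, and its final $k$ lies in a copy of $\msg$. Hence the cell that is followed by exactly $2n+h-\alpha(\omega)$ cells is a marker, say of the letter $c$. The number of cells after the marker of $c$ is congruent to $h-\alpha(c)$ modulo $n$. So $\alpha(c)=\alpha(\omega)$ and $c=\omega$. Proposition~\ref{prop:delayed}(i) gives $w\in H$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:signatures}}

\begin{proof}
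Suppose that every arity is at most one. Each left-hand side contains a variable, so it contains no constant. The system is therefore a convergent suffix-erasing semi-Thue system, and rewriting preserves the leaf of a term. Write the target as $v(c)$, with $v$ a word of unary symbols and $c$ its leaf. If $c$ is not a restricted name, the target is its own recipe. Otherwise, it is deducible exactly when the frame has a message $u(c)$ with $zu\equiv v$ for some $z$. This is decidable by \cite[Theorem~5.5]{DT26}.

Now let $F\in\mathcal F$ have arity at least two, and let $G\in\mathcal F$ be another symbol. In $C$ and $D$, replace each $f(t_1,t_2)$ by $F(t_1,t_2,\any,\dots,\any)$ and each $a$ by $G(\any,\dots,\any)$. This gives a linear variable-lifting rule. Function positions and clashes are unchanged, so Lemma~\ref{lem:overlaps} and the proof of Theorem~\ref{thm:convergent} apply to it.

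Let $\iota$ make the same replacement in terms over $\{f,a\}$, with a fixed public name in place of the new variables. In the other direction, let $\pi$ fix names and variables, send $F(t_1,t_2,\dots)$ to $f(\pi t_1,\pi t_2)$, and send all other terms to $a$. Both maps send recipes to recipes and commute with the evaluation of recipes. Each sends a step of one system to at most one step of the other. Since $\pi\iota$ is the identity, $\iota(t_w)$ is deducible from $\nu k.\{y\mapsto\iota(\msg)\}$ exactly when $\varphi\vdash_{\Rz}t_w$, that is, when $w\in H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}

\begin{proof}
Consider a step at $\rho$ and a copy of $t'_w$ at $p$. The term $t'_w$ is irreducible, like $t_w$, so $p$ is not a prefix of $\rho$.

Suppose that $p$ lies strictly between $\rho$ and $\rho\xi$. Then it is a top, middle or bottom node of a cell of the redex. The subterm at a top node has $f$ at position $12$, the subterm at a middle node has $f$ at position $2$, and the subterm at a bottom node has $a$ at position $11$. But $t'_w$ has $a$ at positions $12$ and $2$, and $f$ at position $11$. All three cases are impossible.

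So $p$ is parallel to $\rho\xi$, or lies at or below it. The step then either preserves the copy or deletes it entirely. Since a step creates no occurrence of $k'$, the claim follows by induction on the number of steps.
\end{proof}

\end{document}
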